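# Efficiently Decodable Function-Correcting Codes of Near-Optimal Redundancy for All Linear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function-correcting code (FCC) protects a prescribed function of the message against $t$ substitution errors. Premlal and Rajan found two classes of linear functions for which coset-wise coding reduces to classical error correction. We give a reduction to classical error correction for every linear function, at a small cost in redundancy. Fix $q$. For every nonzero linear function on $\mathbb F_q^k$ and every $t$, there is a linear systematic FCC that has polynomial-time encoding and decoding, and whose redundancy is $O(\log\log k)$ times the optimum over all FCCs. Protecting the whole message or the whole function value can lose a factor of order $\log k/\log\log k$. The main step is an inverse theorem: the optimal redundancy controls the cost of writing the matrix of the function as a low-rank matrix plus a linear image of a sparse matrix. The result is existential. The encoder and decoder use matrices of polynomial size, which we do not show how to find in polynomial time.

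## I. Introduction

Function-correcting codes were introduced by Lenz, Bitar, Wachter-Zeh and Yaakobi [1]. A message $\mathbf u\in\mathbb F_q^k$ is sent together with parity symbols, and the receiver must recover $f(\mathbf u)$ after at most $t$ errors. Two schemes are available for every $f$. One can protect all of $\mathbf u$ with a systematic error correcting code (ECC), or one can append an ECC encoding of $f(\mathbf u)$. Both inherit fast decoders from classical codes, but both can be far from optimal.

Premlal and Rajan [2] studied linear functions. They obtained lower bounds from the function-dependent graph and identified two classes of functions for which coset-wise coding becomes a classical coding problem. They asked for schemes that come close to the bounds, and for a study of linear codes. Linear FCCs have since been examined in [3], and Ho [4] determined the optimal linear redundancy for distances at most three. Bounds over general finite fields appear in [5], and polar codes for a probabilistic version of the problem appear in [6].

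For an arbitrary linear function, a random linear hash of $f(\mathbf u)$ gives redundancy of the optimal order (Remark 1). Its generic decoder, however, searches through the error patterns. To our knowledge, it was not known whether the savings promised by FCCs can be realised in general with a polynomial-time decoder when $t$ grows with $k$.

In this paper we show that they can, up to a factor $O(\log\log k)$. Let $f(\mathbf u)=\mathbf F\mathbf u$, and suppose that
$$\mathbf F=\mathbf F_0+\mathbf D\mathbf G,$$
where $\mathbf F_0$ has small rank and $\mathbf G$ has sparse columns. A few errors in $\mathbf u$ cause few errors in $\mathbf G\mathbf u$. It is therefore enough to send $\mathbf F_0\mathbf u$ and a classical syndrome of $\mathbf G\mathbf u$. We prove that every linear function has a factorization, with sparsity measured by suitable weights, for which this scheme is nearly optimal.

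Such factorizations also describe linear data structures and sumset-evasive sets [7]. Inverse theorems for iterated sumsets of polynomial growth were proved by Tao [8]; the sumsets here may grow exponentially. Our main external tool is the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [9], [10]. Park [11] used it to find a quotient in which entropy is nearly additive, and Section IV is close in purpose to that work. We also borrow the flipping decoder of Sipser and Spielman [12], a pigeonhole argument for mutual information as in [13], and a coupling by exponential clocks as in [14].

### A. Contributions and Organisation

All statements concern nonzero linear functions over a fixed field $\mathbb F_q$.

- We show that a sparse factorization yields a linear FCC with a polynomial-time decoder (Section III: Theorem 3).
- We show that every linear function has a sparse factorization whose cost is $O(\log\log k)$ times its optimal redundancy (Section III: Theorem 4, proved in Sections IV and V).
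- We deduce that efficiently decodable linear FCCs exist within this factor of the optimum. The factor is also $O(\log 2t)$ (Section III: Theorem 5).

### B. Notations

Logarithms are to base 2. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $q$. We write $[N]=\{1,\dots,N\}$ and $[x]^+=\max(x,0)$. The Hamming ball of radius $t$ about $\mathbf u$ is $B_H(\mathbf u,t)$.

For a set $A$ of vectors, $\langle A\rangle$ is its span and $\operatorname{rk}A=\dim\langle A\rangle$. The set of sums of $j$ elements of $A$ is $jA$, with $0A=\{0\}$. A *cone* is a nonempty set closed under multiplication by all scalars. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

## II. Preliminaries

### A. Function-Correcting Codes

**Definition 1** ([1]). A systematic encoding $\mathfrak E:\mathbb F_q^k\to\mathbb F_q^{k+r}$ is an *$(f,t)$-FCC* if $d_H(\mathfrak E(\mathbf u),\mathfrak E(\mathbf v))\ge 2t+1$ whenever $f(\mathbf u)\ne f(\mathbf v)$. The least possible $r$, over linear and nonlinear encodings, is $r_f(k,t)$.

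Equivalently, $f(\mathbf u)$ can be recovered after any $t$ errors. Throughout, $t\ge1$ and $f(\mathbf u)=\mathbf F\mathbf u$, where $\mathbf 0\ne\mathbf F\in\mathbb F_q^{l\times k}$ and $l\le k$. Let $A_f$ be the cone of scalar multiples of the columns of $\mathbf F$. Then $jA_f=f(B_H(\mathbf 0,j))$. Put
$$c=\max\{1,\ t^{-1}\log|tA_f|\}.$$
Since $|A_f|\le qk$, we have $c\le\log(qk)$.

**Lemma 1.** $r_f(k,t)\ge ct/\log q$.

*Proof.* Any two messages in $B_H(\mathbf 0,t)$ are within distance $2t$. If their function values differ, their parities must differ. Hence $q^{r_f(k,t)}\ge|tA_f|$. Also $r_f(k,t)\ge2t$, because some two messages at distance one have different values. ∎

### B. Classical Error Correcting Codes

We use the following consequence of code concatenation [15, Ch. 12]. For every $R$ there is a linear encoding of $\mathbb F_q^R$, of length $O(R)$, that can be decoded from $R$ errors in polynomial time. We call it the *outer code*.

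**Remark 1.** Lemma 1 has the right order, by the usual Gilbert–Varshamov argument. With positive probability, a random matrix $\mathbf R$ with $\lceil 2\log_q|tA_f|\rceil$ rows is injective on $tA_f$. Protecting $\mathbf R\mathbf F\mathbf u$ with an outer code gives $r_f(k,t)=O(ct)$. This argument supplies no efficient decoder.

### C. Entropy and Sumsets

If $U$ is a random subset of an $N$-element set and $0<z\le1$, then
$$\mathsf H(U)\le \mathbb E|U|\log(1/z)+2Nz. \tag{1}$$
This follows by comparison with the distribution $z^{|U|}/(1+z)^N$.

For random variables in a finite abelian group, let
$$d[X;Y]=\mathsf H(X'-Y')-\tfrac12\mathsf H(X)-\tfrac12\mathsf H(Y),$$
where $X',Y'$ are independent copies of $X,Y$. In the next two theorems, the variables take values in a finite vector space over $\mathbb F_q$.

**Theorem 1** ([10, Theorem 1.3]). For every $X$ there is an additive subgroup $H$ with $d[X;U_H]=O(d[X;X])$, where $U_H$ is uniform on $H$.

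**Theorem 2** (entropic Balog–Szemerédi–Gowers lemma [16], in the form of [9, Lemma A.2]). For jointly distributed $X,Y$ and $Z=X+Y$,
$$\sum_z\Pr(Z=z)\,d[(X|Z=z);(Y|Z=z)]\le3\mathsf I(X;Y)+2\mathsf H(Z)-\mathsf H(X)-\mathsf H(Y).$$

## III. Codes from Sparse Factorizations

### A. A Coding Scheme

**Definition 2.** Let $\rho\ge0$ and $\kappa\ge1$ be integers. A *$(t,\rho,\kappa)$-factorization* of $\mathbf F$ is an identity $\mathbf F=\mathbf F_0+\mathbf D\mathbf G$, with $\mathbf D\in\mathbb F_q^{l\times N}$ and $\mathbf G\in\mathbb F_q^{N\times k}$, together with positive integers $w_1,\dots,w_N$ such that

1. $\operatorname{rank}\mathbf F_0\le\rho$;
2. $\sum_i2^{-w_i}\le t$;
3. every column $\mathbf g$ of $\mathbf G$ satisfies $\sum_{i:g_i\ne0}w_i\le\kappa$.

The columns of $\mathbf D$ are called *atoms*, and $w_i$ is the *weight* of the $i$th atom.

**Theorem 3.** A $(t,\rho,\kappa)$-factorization yields a linear $(f,t)$-FCC of redundancy $O(\rho+t\kappa)$. The code is specified by matrices of size polynomial in $k,t,\kappa$. Given these matrices, encoding and decoding take deterministic polynomial time.

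*Proof.* Delete unused atoms, so that $N\le k\kappa$ and $w_i\le\kappa$. Put
$$\Delta_i=w_i+10,\qquad \Delta(S)=\sum_{i\in S}\Delta_i,\qquad \Gamma=11t\kappa,\qquad M=3\cdot44^5\,\Gamma.$$

*The check matrix.* Let each $i\in[N]$ make $\Delta_i$ independent uniform choices from $[M]$. We claim that, with positive probability, every $S$ with $\Delta(S)\le3\Gamma$ makes at least $\frac45\Delta(S)$ distinct choices.

Fix $1\le x\le3\Gamma$. A given $S$ with $\Delta(S)=x$ fails with probability at most $2^x(x/M)^{x/5}$. With $z=\frac12(x/3\Gamma)^{1/10}$, the number of such sets is at most
$$z^{-x}\prod_i(1+z^{\Delta_i})\le z^{-x}\exp(tz^{10})\le(2\mathrm e)^x(3\Gamma/x)^{x/10}.$$
The product of the two bounds is at most $[4\mathrm e(3\Gamma/M)^{1/5}]^x<4^{-x}$. Summing over $x$ proves the claim.

Fix such choices. For every $S$ with $\Delta(S)\le3\Gamma$, at least $\frac35\Delta(S)$ elements of $[M]$ are chosen exactly once by $S$. Let column $i$ of $\mathbf Q\in\mathbb F_q^{M\times N}$ be the sum of the unit vectors chosen by $i$.

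*Syndrome decoding.* Suppose that $\Delta(\operatorname{supp}\mathbf x)\le\Gamma$ and that $\mathbf Q\mathbf x$ is known. Start with $\hat{\mathbf x}=\mathbf 0$. As long as changing one coordinate of $\hat{\mathbf x}$ lowers the Hamming weight of $\mathbf Q(\mathbf x-\hat{\mathbf x})$, make such a change. This weight is initially at most $\Gamma$, so there are at most $\Gamma$ changes.

Let $S=\operatorname{supp}(\mathbf x-\hat{\mathbf x})$. If $\Delta(S)\le\frac53\Gamma$ before a change, then $\Delta(S)\le3\Gamma$ after it. The elements chosen exactly once give nonzero syndrome entries, so again $\frac35\Delta(S)\le\Gamma$. Thus $\Delta(S)\le\frac53\Gamma$ throughout.

If $S\ne\emptyset$, some $i\in S$ has more than half of its choices among those made exactly once. Correcting coordinate $i$ would then lower the weight. The procedure therefore ends with $\hat{\mathbf x}=\mathbf x$.

*The FCC.* Write $\mathbf F_0=\mathbf F_1\mathbf F_2$, where $\mathbf F_2$ has $\operatorname{rank}\mathbf F_0$ rows. The parity of $\mathbf u$ is the outer encoding of $(\mathbf F_2\mathbf u,\mathbf Q\mathbf G\mathbf u)$. Its length is $O(\rho+t\kappa)$. Since $M\ge t$, the receiver recovers both vectors.

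Let $\mathbf y=\mathbf u+\mathbf e$ be the received message part. By subtraction, the receiver obtains $\mathbf F_2\mathbf e$ and $\mathbf Q\mathbf G\mathbf e$. Since $\Delta(\operatorname{supp}\mathbf G\mathbf e)\le\Gamma$, it can find $\mathbf G\mathbf e$. It outputs
$$\mathbf F\mathbf y-\mathbf F_1\mathbf F_2\mathbf e-\mathbf D\mathbf G\mathbf e=f(\mathbf u).\qquad ∎$$

**Example 1.** Let $q=2$, let $\mathbf u$ describe a graph on $l$ vertices, and let $f(\mathbf u)$ list the parities of its degrees. Thus $k=\binom l2$. Take $t=\lfloor l/\log l\rfloor$. Protecting the message needs at least $\log\binom kt=\Omega(l)$ parity bits, and appending the function value needs at least $l-1$.

Now take $\mathbf F_0=\mathbf 0$, $\mathbf D=\mathbf I_l$, $\mathbf G=\mathbf F$ and $w_i=\lceil\log(l/t)\rceil$. Theorem 3 gives redundancy $O(t\log\log l)$. Both generic schemes therefore lose a factor $\Omega(\log k/\log\log k)$.

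### B. Every Linear Function Has a Near-Optimal Factorization

In Example 1 the sparsity is visible in $\mathbf F$. The next theorem produces a factorization from the single number $|tA_f|$. Put
$$\beta=\log\bigl(2+\min\{t,\ \log k,\ c\log2t\}\bigr).$$

**Theorem 4.** For every nonzero $\mathbf F$ and every $t\ge1$, there is a $(t,\rho,\kappa)$-factorization with $\rho=O(ct)$ and $\kappa=O(c\beta)$.

The proof occupies Sections IV and V. Together with Lemma 1 and Theorem 3, it gives our main result.

**Theorem 5.** Fix $q$. For every nonzero linear function $f$ on $\mathbb F_q^k$ and every $t\ge1$, there exists a linear $(f,t)$-FCC of redundancy
$$O\bigl(\beta\, r_f(k,t)\bigr),\qquad\text{where }\ \beta\le\log(2+\log k).$$
It is specified by matrices of size polynomial in $k$ and $t$. Given these matrices, encoding and decoding from any $t$ errors take deterministic time polynomial in $k$ and $t$.

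**Remark 2.** By Theorem 3, every factorization has $\rho+t\kappa=\Omega(r_f(k,t))$. The least value of $\rho+t\kappa$ therefore determines the optimal redundancy up to a factor $O(\beta)$.

## IV. Stable Cones

In this section and the next, $A$ is a cone in a finite vector space $V$ over $\mathbb F_q$, and
$$\log|tA|\le ct,\qquad c\ge1.$$
We pass to a quotient in which sums of far fewer than $t$ random elements still have small entropy per summand.

**Lemma 2.** There is a positive integer $K=K(q)$ with the following property. Let $S$ be a random subspace, and let $X_1,X_2$ be independent and uniform in $S$, given $S$. Then there is a subspace $W$, determined by $X_1$, with
$$\mathbb E\dim W\le K\,\mathsf H(X_1),\qquad \mathsf H(X_2\bmod W\mid X_1)\le K\,\mathsf I(X_1;X_2).$$

*Proof.* Put $Z=X_1+X_2$ and $\delta=\mathsf I(X_1;X_2)$. Let $X^z$ have the law of $X_2$ given $X_1=z$. Both $(Z,X_1)$ and $(Z,X_2)$ have the law of $(X_1,X_2)$. Theorem 2 therefore gives $\mathbb E_z\,d[X^z;X^z]\le3\delta$.

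By Theorem 1 there are subgroups $H_z$ such that $d_z=d[X^z;U_{H_z}]$ has mean $O(\delta)$. For independent $X^z$ and $U_{H_z}$,
$$\mathsf H(X^z-U_{H_z})=\mathsf H(X^z\bmod H_z)+\log|H_z|\ge\max\{\mathsf H(X^z),\log|H_z|\}.$$
It follows that $\log|H_z|\le\mathsf H(X^z)+2d_z$ and $\mathsf H(X^z\bmod H_z)\le2d_z$. When $X_1=z$, take $W=\langle H_z\rangle$, whose dimension is at most $\log|H_z|$. Average over $z$ and use $\delta\le\mathsf H(X_1)$. ∎

**Definition 3.** The cone $A$ is *stable* if, for every $j\ge1$, every subspace $W$ and every vector $x$,
$$|jA\cap(x+W)|\le2^{\,2cj+\dim W/(2K)}.$$

**Lemma 3.** There is a subspace $W_*$ of dimension at most $2Kct$ such that the image $\bar A$ of $A$ in $V/W_*$ is stable.

*Proof.* For $j\ge0$ and nonempty intersections, put
$$\Phi(j,x,W)=\log|jA\cap(x+W)|-2cj-\frac{\dim W}{2K}.$$
Since $\log|jA|\le c(j+t)$, we have $\Phi\le ct-cj-\dim W/(2K)$. Also $\Phi(0,0,\{0\})=0$. Hence $\Phi$ has a maximiser $(j_*,x_*,W_*)$, and $\dim W_*\le2Kct$.

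For $W\supseteq W_*$, adding representatives of distinct cosets of $W_*$ gives
$$|(j_*+j)A\cap(x_*+x+W)|\ge|j_*A\cap(x_*+W_*)|\cdot|j\bar A\cap(\bar x+W/W_*)|.$$
Maximality of $\Phi(j_*,x_*,W_*)$ now gives the required bound on the last factor. ∎

**Lemma 4.** Let $A$ be stable, let $S\subseteq nA$ be a random subspace, and let $Z$ be jointly distributed with $S$. Given $(S,Z)$, let $X_1,X_2,\dots$ be independent and uniform in $S$. Put $\mathcal F_i=(Z,X_1,\dots,X_i)$ and $h_i=\mathsf H(X_{i+1}\mid\mathcal F_i)$.

(a) For all $i\ge0$, we have $h_i\le4cn+(1-\frac1{4K})^ih_0$.

(b) For all integers $i,p\ge0$, there is a subspace $W$, determined by $\mathcal F_{i+2Kp}$, with
$$\mathbb E\dim W\le2Kh_i,\qquad\mathbb E\dim\bigl((S+W)/W\bigr)\le2^{-p}h_i.$$

*Proof.* (a) We have $h_i-h_{i+1}=\mathsf I(X_{i+1};X_{i+2}\mid\mathcal F_i)\ge0$. Apply Lemma 2 conditionally on $\mathcal F_i$. Describe $X_{i+2}$ by its coset modulo the resulting subspace, and then by its position in that coset. Stability gives
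$$h_{i+1}\le K(h_i-h_{i+1})+2cn+h_i/2.$$
Thus $h_i-4cn\le4K(h_i-h_{i+1})$, which implies (a).

(b) Put $i_p=i+2Kp$. Starting with $W_0=\{0\}$, we construct subspaces $W_p$, determined by $\mathcal F_{i_p}$, such that
$$\mathsf H(X_{i_p+1}\bmod W_p\mid\mathcal F_{i_p})\le2^{-p}h_i. \tag{2}$$
Given $W_p$, the numbers $\bar h_j=\mathsf H(X_{j+1}\bmod W_p\mid\mathcal F_j)$ are nonincreasing for $j\ge i_p$. Some $j\in[i_p,i_{p+1})$ therefore has
$$\bar h_j-\bar h_{j+1}\le2^{-p}h_i/(2K).$$
This difference is at least the mutual information of $X_{j+1}\bmod W_p$ and $X_{j+2}\bmod W_p$, given $\mathcal F_j$.

Apply Lemma 2 in $V/W_p$, conditionally on $\mathcal F_j$. It gives $W_{p+1}\supseteq W_p$ with $\mathbb E\dim(W_{p+1}/W_p)\le K2^{-p}h_i$. Further conditioning cannot increase entropy, so (2) holds for $p+1$.

Summing the dimension increments proves the first bound. Given $S$ and $\mathcal F_{i_p}$, the variable in (2) is uniform on $(S+W_p)/W_p$. This proves the second bound. ∎

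Fix a distribution $\mu$ on $A$ and an integer $m\ge1$. A *sample* is a pair $\omega=(a,g)$, where $a\sim\mu$ and $g$ is independent and uniform in $\mathbb F_q^m$. Put $v(\omega)=a\otimes g\in V^m$. For independent samples $\omega_i=(a_i,g_i)$, let
$$Y_n=v(\omega_1)+\dots+v(\omega_n).$$
Given the $a_i$, the $m$ components of $Y_n$ are independent and uniform in $\langle a_1,\dots,a_n\rangle\subseteq nA$.

**Lemma 5.** If $A$ is stable and $1\le n\le t$, then
$$\mathsf H(Y_n)=O\bigl(cn(m+\log(t/n))\bigr).$$

*Proof.* First let $m=1$. Choose $p$ with $2^pn\le t<2^{p+1}n$. Place $n$ independent elements of law $\mu$ at each leaf of a binary tree of depth $p$. For a node $x$, let $n_x$ be the number of elements below it, and let $S_x$ be their span.

Independently at each node, draw a tuple $R_x$ of $12K$ uniform elements of $S_x$. Let $Z_x$ consist of the tuples at the strict ancestors of $x$. Let $\alpha_x$ be the entropy of a fresh uniform element of $S_x$, given $Z_x$.

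We claim that $\alpha_x\le32cn_x$. At the root, $\alpha_x\le ct\le2cn_x$. Let $x'$ be a child of $x$, and let $X,X'$ be fresh uniform elements of $S_x,S_{x'}$. Each of $X$ and $X+X'$ is distributed as a fresh uniform element of $S_x$, and together they determine $X'$. Lemma 4(a) and induction give
$$\alpha_{x'}\le2\,\mathsf H(X\mid Z_x,R_x)\le2(4cn_x+\alpha_x/8)\le32cn_{x'}.$$

By the chain rule, the joint entropy of all the tuples is at most
$$12K\sum_x\alpha_x=O\bigl(c\,2^pn(p+1)\bigr).$$
The $2^p$ tuples at the leaves are independent, and each has entropy at least $\mathsf H(Y_n)$. This proves the case $m=1$.

For general $m$, summing Lemma 4(a) gives $\mathsf H(Y_n)\le4cnm+4Kh_0$, where $h_0$ is the entropy just bounded. ∎

**Corollary 1.** If $A$ is stable, then $\log|A|=O(c\log2t)$.

*Proof.* Take $n=m=1$ and $\mu$ uniform on $A$. Then $\mathsf H(Y_1)\ge\mathsf H(Y_1\mid g_1)\ge\frac12\log|A|$. ∎

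## V. Construction of the Factorization

### A. Finding the Atoms

Example 1 suggests where to look for atoms. A sum of random edges reveals most of their endpoints, but not how they are paired. The posterior law of one edge is therefore spread over the edges among these endpoints. When one more edge is added, the posterior gains edges that each contain one new endpoint. Modulo the span of the old edges, these play the role of the two new vertices.

The following proof uses only posterior laws, so it applies to every stable cone.

**Proposition 1.** Let $A$ be stable. Let $\Lambda\ge2$ be an integer with $\Lambda\ge c$ and $\Lambda>\log|A|$, and suppose that $t\ge10^5\Lambda^4$. For every nonempty $A'\subseteq A$, there are a subspace $W'$ and a family of weighted atoms such that

1. $\dim W'=O(ct/\Lambda)$;
2. the weights satisfy $\sum2^{-w}\le t/\Lambda$;
3. at least half of the elements of $A'$ are congruent modulo $W'$ to sums of atoms of total weight $O(c\log\Lambda)$.

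*Proof.* Let $\mu$ be uniform on $A'$, and put
$$n=\left\lfloor\frac t{6\Lambda}\right\rfloor,\qquad\tau=\left\lfloor\frac n{1600\Lambda^3}\right\rfloor,\qquad\eta=\Lambda^{-2},\qquad\lambda=6000Kcn.$$
Then $\tau\ge1$ and $t/\tau=O(\Lambda^4)$.

*Step 1: a small subspace containing most samples.* Apply Lemma 4 to $S=\langle a_1,\dots,a_{6n}\rangle$, with $Z$ constant. Here $h_0\le ct\le12\Lambda cn$, so $h_i\le25cn$ for some $i=O(\log\Lambda)$. Choose $p=O(\log\Lambda)$ with $9\Lambda2^{-p}\le\eta/200$, and fix
$$m=i+2Kp=O(\log\Lambda).$$
Lemma 4(b) gives a subspace $W$ determined by $Y_{6n}$. Put
$$T=W+\langle a_{3n+1},\dots,a_{6n}\rangle.$$

The subspace $W$ is symmetric in the samples. Hence the probabilities $\Pr(a_d\notin W+\langle a_1,\dots,a_{d-1}\rangle)$ are nonincreasing in $d$. Their sum is $\mathbb E\dim((S+W)/W)\le25cn2^{-p}$. Taking $d=3n+1$ and using symmetry again, we obtain
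$$\mathbb E\dim T\le53Kcn,\qquad\Pr(a_1\notin T)\le\eta/200. \tag{3}$$

*Step 2: a time at which the posterior changes slowly.* Let $\nu_j$ be the conditional law of $a_1$ given $Y_j$. It is also the conditional law of $a_j$. Put $I_j=\mathsf I(a_1;Y_j)\le\Lambda$.

For $j\le j'$, the variables $a_1,Y_j,Y_{j'}$ form a Markov chain. So $I_j-I_{j'}$ is the expected relative entropy of $\nu_j$ with respect to $\nu_{j'}$. The standard comparison with Hellinger distance gives
$$\mathbb E\sum_{b\in A}\Bigl(\sqrt{\nu_j(b)}-\sqrt{\nu_{j'}(b)}\Bigr)^2\le I_j-I_{j'}. \tag{4}$$
The sum of $(I_j-I_{j+1})+(I_{j+1}-I_{j+\tau})/\tau$ over $n\le j<2n$ is at most $2\Lambda$. We may therefore fix $j$ in this range with
$$I_j-I_{j+1}\le\frac{2\Lambda}n,\qquad I_{j+1}-I_{j+\tau}\le\frac{2\Lambda\tau}n\le\frac\eta{800}. \tag{5}$$

For a value $y$ of $Y_{j+1}$, call $b\in A$ *persistent at $y$* if each of the events
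$$b\notin T,\qquad\qquad\nu_{j+\tau}(b)<\nu_{j+1}(b)/4$$
has conditional probability at most $\eta$, given $Y_{j+1}=y$.

For $d\le3n$, the variables $a_1$ and $T$ are independent given $Y_d$. Thus (3) gives
$$\mathbb E\,\nu_d(A\setminus T)\le\eta/200. \tag{6}$$
Also $x\le4(\sqrt x-\sqrt{x'})^2$ whenever $0\le x'<x/4$. By (4) and (5), the expected $\nu_{j+1}$-mass of those $b$ for which the second event occurs is at most $\eta/200$. Markov's inequality now yields
$$\Pr(a_{j+1}\text{ is not persistent at }Y_{j+1})\le1/100. \tag{7}$$
Let $\nu^*_y$ be the restriction of $\nu_{j+1}$, at $Y_{j+1}=y$, to the persistent elements. We do not renormalise it.

*Step 3: sampling all posteriors together.* Let $\theta_b$, $b\in A$, be independent exponential variables of mean one, independent of the samples. For a nonnegative function $\sigma$ on $A$, put
$$\mathcal P(\sigma)=\{b:\theta_b\le\sigma(b)\}.$$
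Then $\Pr(b\in\mathcal P(\sigma)\setminus\mathcal P(\sigma'))\le[\sigma(b)-\sigma'(b)]^+$. By (3) and (6), for $x\ge0$ and $d\le3n$,
$$\mathbb E\operatorname{rk}\mathcal P(x\nu_d)\le\mathbb E\dim T+\mathbb E|\mathcal P(x\nu_d)\setminus T|\le53Kcn+x\eta/200. \tag{8}$$

For fixed $y$, let $\phi(x)=\mathbb E_\theta\operatorname{rk}\mathcal P(x\nu_y^*)$. By memorylessness,
$$\phi'(x)=\sum_b\nu^*_y(b)\Pr\bigl(b\notin\langle\mathcal P(x\nu_y^*)\rangle\bigr).$$
This derivative is nonincreasing, so $\phi'(\lambda)\le\phi(\lambda)/\lambda$. Averaging over $y$ and using (7) and (8), we get
$$\Pr\bigl(a_{j+1}\notin\langle\mathcal P(\lambda\nu^*_{Y_{j+1}})\rangle\bigr)\le\frac1{100}+\frac{53}{6000}+\frac\eta{200}<0.03. \tag{9}$$

Define the set of new vectors contributed by a sample $\omega$ as
$$\mathcal N(\omega)=\mathcal P\bigl(\lambda\nu^*_{Y_j+v(\omega)}\bigr)\setminus\mathcal P(2\lambda\nu_j).$$
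The inequality $[x-2x']^+\le2(\sqrt x-\sqrt{x'})^2$, with (4) and (5), gives
$$\mathbb E|\mathcal N(\omega_{j+1})|\le4\lambda\Lambda/n=O(c\Lambda). \tag{10}$$

*Step 4: representations with $O(c)$ vectors.* Condition on $Y_j$, $\theta$ and $\omega_{j+1}$. By persistence, each element of $\mathcal N(\omega_{j+1})$ lies outside $T$ with probability at most $\eta$. Since $j+n\le3n$, the subspace $T$ is symmetric in $\omega_{j+1},\dots,\omega_{j+n}$. By (3) and (10),
$$\mathbb E\operatorname{rk}\bigcup_{d=1}^n\mathcal N(\omega_{j+d})\le\mathbb E\dim T+n\eta\,\mathbb E|\mathcal N(\omega_{j+1})|=O(cn). \tag{11}$$
Given $Y_j$ and $\theta$, the sets in this union are independent and identically distributed. Their successive expected rank increments are nonincreasing, so the last increment is $O(c)$.

Draw further independent samples $\omega'_1,\dots,\omega'_{n-1}$, and put
$$\Xi=(Y_j,\theta,\omega'_1,\dots,\omega'_{n-1}),\qquad W'=\Bigl\langle\mathcal P(2\lambda\nu_j)\cup\bigcup_{d<n}\mathcal N(\omega_d')\Bigr\rangle.$$
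By (8) and (11), $\mathbb E\dim W'=O(cn)$. The expected rank of $\mathcal N(\omega_{j+1})$ modulo $W'$ is $O(c)$. Choose an integer $s\ge2$, with $s=O(c)$, such that this rank exceeds $s$ with probability at most $0.02$.

Given $\Xi$, call $\omega=(a,g)$ *covered* if
$$a\in W'+\langle B\rangle\quad\text{for some }B\subseteq\mathcal N(\omega)\text{ with }|B|\le s.$$
Let $B(\omega)$ be the first such set in a fixed order, and let $B(\omega)=\emptyset$ if there is none. By (9), $\omega_{j+1}$ is covered with probability at least $0.95$.

*Step 5: the union of the representations has small entropy.* Put
$$B_d=B(\omega_{j+d}),\qquad U=B_1\cup\dots\cup B_\tau,\qquad\mathcal L=\mathcal P(4\lambda\nu_{j+\tau}).$$
The set $\mathcal L$ is determined by $\Xi$ and $Y_{j+\tau}-Y_j$, and $\mathbb E|\mathcal L|\le4\lambda$.

Every $b\in B_1$ is persistent and satisfies $\theta_b\le\lambda\nu_{j+1}(b)$. Given $\Xi$ and $\omega_{j+1}$, it therefore lies in $\mathcal L$ with probability at least $1-\eta$. By symmetry, $\mathbb E|U\setminus\mathcal L|\le\eta\tau s$.

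Describe $U$ by giving $Y_{j+\tau}-Y_j$, then $U\cap\mathcal L$, and then $U\setminus\mathcal L$. Apply (1) to the last two, with $z=\tau/n$ and $z=1/|A|$ respectively. Using Lemma 5 for the first, we obtain
$$\mathsf H(U\mid\Xi)\le\mathsf H(Y_\tau)+\tau s\log\frac n\tau+\frac{8\lambda\tau}n+\eta\tau s\Lambda+2=O(c\tau\log\Lambda).$$

For a fixed set $B$, let $\pi(B)=\Pr(B\subseteq U\mid\Xi)$. Given $B_1=B$, the law of $U$ is supported on supersets of $B$. Its relative entropy with respect to the law of $U$ given only $\Xi$ is thus at least $\log(1/\pi(B))$. Since the $B_d$ are independent and identically distributed given $\Xi$,
$$\mathbb E\log\frac1{\pi(B_1)}\le\mathsf I(B_1;U\mid\Xi)\le\frac{\mathsf H(U\mid\Xi)}\tau=O(c\log\Lambda).$$

Hence there is $\kappa_0=O(c\log\Lambda)$ such that, with probability at least $0.9$, the sample $\omega_{j+1}$ is covered and $\pi(B_1)\ge2^{-\kappa_0}$. By Markov's inequality we can fix $\Xi$ so that this event has conditional probability at least $1/2$ and $\dim W'=O(cn)$. Assertion 1 follows.

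The element $a_{j+1}$ is uniform on $A'$ and independent of $\Xi$. So at least half of the elements $a\in A'$ admit a set $B$ with
$$a\in W'+\langle B\rangle,\qquad|B|\le s,\qquad\pi(B)\ge2^{-\kappa_0}. \tag{12}$$

*Step 6: the atoms.* All probabilities are now conditional on the fixed $\Xi$. For nonempty $P\subseteq A$, put
$$z(P)=\min\{1,\ \tau\Pr(P\subseteq B_1)\}.$$
For every $P$ with $z(P)>0$, introduce each vector of $\langle P\rangle$ as an atom of weight
$$w(P)=\bigl\lceil\log(1/z(P))+|P|\log(qs)\bigr\rceil.$$
The sum of $2^{-w}$ over all atoms is at most
$$\sum_Pz(P)s^{-|P|}\le\tau\,\mathbb E(1+1/s)^{|B_1|}\le\mathrm e\tau\le t/\Lambda.$$
This proves assertion 2.

Let $a$ and $B$ satisfy (12). If $B$ is empty, no atoms are needed. Otherwise, whenever $B\subseteq U$, assign each element of $B$ to the first $B_d$ containing it. This partitions $B$ into parts lying in sets $B_d$ with distinct indices.

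For a fixed partition, the probability that its parts lie in sets with distinct indices is at most $\prod_Pz(P)$. To see this, ignore the parts with $z(P)=1$, and take a union bound over distinct indices for the others.

There are at most $s^s$ partitions of $B$. By (12), one of them has $\prod_Pz(P)\ge2^{-\kappa_0}s^{-s}$. Modulo $W'$, the vector $a$ is a sum of one vector from $\langle P\rangle$ for each part $P$. These vectors are atoms of total weight at most
$$\kappa_0+s\log s+s\log(qs)+s=O(c\log\Lambda).$$
This proves assertion 3. ∎

### B. Proof of Theorem 4

Apply Lemma 3 to $A_f$, and let $A$ be its stable image modulo $W_*$. Then $\log|tA|\le ct$. Put
$$\Lambda=\bigl\lfloor\max\{c,\log|A|\}\bigr\rfloor+1.$$
We have $2\le\Lambda\le\log(qk)+1$, and Corollary 1 gives $\Lambda=O(c\log2t)$.

Suppose first that $t<10^5\Lambda^4$. Make each element of $A$ an atom of weight $\lfloor\log|A|\rfloor+1$. Then $\sum2^{-w}\le1$. Each weight is $O(c\log2t)$, and in this case $\log2t=O(\log\Lambda)$.

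Suppose next that $t\ge10^5\Lambda^4$. Apply Proposition 1 repeatedly, each time taking $A'$ to be the set of elements not yet represented. Since $|A|<2^\Lambda$, at most $\Lambda$ rounds are needed. The sum of the subspaces obtained has dimension $O(ct)$, and the atoms from all rounds satisfy $\sum2^{-w}\le t$. Each representation has weight $O(c\log\Lambda)$, and in this case $\log\Lambda\le\log2t$.

In both cases, the weight of each representation is
$$O\bigl(c\min\{\log2t,\log\Lambda\}\bigr)=O(c\beta).$$
Lift the atoms to $\mathbb F_q^l$ and use them as the columns of $\mathbf D$. Let column $i$ of $\mathbf G$ indicate the atoms representing column $i$ of $\mathbf F$. The columns of $\mathbf F_0=\mathbf F-\mathbf D\mathbf G$ then lie in a subspace of dimension $\dim W_*+O(ct)=O(ct)$. ∎

## VI. Discussion

Over a fixed field, low rank and sparsity account for the optimal redundancy of every linear function, up to a factor $O(\log\log k)$. Within this factor, function correction reduces to syndrome decoding of an expander code. The resulting FCC is linear, and it need not be coset-wise, because $\mathbf G$ need not vanish on $\ker f$.

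Two questions remain open. The first is whether $\beta$ can be replaced by a constant. Our proof loses a logarithm in passing from $t$ summands to $\tau$, and again in counting partitions. We know of no function for which an unbounded loss is necessary.

The second is whether a near-optimal factorization can be found in polynomial time from $\mathbf F$ and $t$. The proof uses the maximiser in Lemma 3 and exact posterior laws, and we have no efficient way to compute either. They are needed only to design the code, and not to encode or decode.
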